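# Cleaning Sloppy Labels for SVMs: an Exact Polynomial-Time Threshold under a Noisy Parity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SloppySvm functional of Stempfel and Ralaivola estimates the noise-free hinge risk, uniformly over a ball of hyperplanes, from labels flipped at known class-dependent rates. It gives negative weights to some labelled points, and is therefore nonconvex. With unlimited time, one can instead relabel the sample and lose only a factor of two in accuracy. We determine what polynomial time allows. A one-pass relabelling has uniform error at most $\theta_\eta+O(n^{-1/2})$ on each fixed ball. The constant $\theta_\eta$ is explicit, and equals $2\eta/(1+2\sqrt{\eta(1-\eta)})$ for symmetric noise. If noisy parities on $m$ bits cannot be detected in time $2^{O(\sqrt m\log m)}$, then no polynomial-time algorithm attains a smaller constant, even with arbitrary nonnegative weights and new points in the data ball. Assuming only polynomial hardness, we also show that every fully polynomial estimator that weights the training points needs as much negative weight as SloppySvm.

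## 1 Introduction

This paper asks whether a sloppily labelled sample can be turned into an ordinary weighted sample that has the same SVM functional as the noise-free data. Stempfel and Ralaivola [14] estimate this functional uniformly by a linear combination of hinge losses. Some of their coefficients are negative, so their problem is nonconvex and cannot be handed to a standard SVM solver.

The natural improvement is to keep the uniform guarantee and remove the negative coefficients. There is no statistical obstacle to this. We show that there is a computational one, and we measure it exactly. For flipping probabilities $\eta^+$ and $\eta^-$, let

$$\theta_\eta=\max\left\{\frac{2\eta^-}{(\sqrt{\eta^-}+\sqrt{1-\eta^+})^2},\ \frac{2\eta^+}{(\sqrt{\eta^+}+\sqrt{1-\eta^-})^2}\right\}.\tag{1}$$

We prove three results.

- Every uniform error above $\theta_\eta$ is reached by a one-pass algorithm that only flips labels (Proposition 1).
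- Under a subexponential hardness assumption for learning parity with noise (LPN), no error below $\theta_\eta$ is reached in polynomial time by any nonnegatively weighted sample in the data ball (Proposition 2).
- Under the polynomial LPN assumption, an estimator that weights the training points, and is polynomial in the inverse accuracy too, cannot use less negative weight than SloppySvm. This holds for each fixed rational class prior (Proposition 3).

All three cover one-sided noise, which models learning from positive and unlabeled data.

Section 2 sets up the problem and relates it to earlier work. Section 3 gives the algorithm and the lower bounds. Section 4 evaluates the constants at the noise levels used in [14].

## 2 Formal Setting and Motivations

### 2.1 Notation

A noise-free sample $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ with $\|\mathbf x\|\le R$. Each $y_i$ is flipped independently with probability $\eta^{y_i}$, giving the observed label $t_i$. The rates are fixed, known and rational, with $\eta^++\eta^-<1$. We write $K_\eta=1/(1-\eta^+-\eta^-)$. For a class prior $\pi=(\pi_+,\pi_-)$, the label $c$ is observed with probability

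$$\tau_c=(1-\eta^c)\pi_c+\eta^{-c}\pi_{-c}.$$

Let $\ell(\gamma)=(1-\gamma)_+$. A *weighted sample* $Q$ is a finitely supported signed measure on $\mathbb R^d\times\{\pm1\}$. Its *negative mass* is the total mass of its negative part. We identify $\mathcal S$ with its empirical probability measure and put

$$\mu(Q,\mathbf w)=\int\ell(y\langle\mathbf w,\mathbf x\rangle)\,dQ,\qquad \Delta_W(Q,\mathcal S)=\sup_{\|\mathbf w\|\le W}|\mu(Q,\mathbf w)-\mu(\mathcal S,\mathbf w)|.$$

The SVM regularizer cancels in this difference, so we omit it.

**Tackled problem.** An *estimator* receives $\{(\mathbf x_i,t_i)\}$, with rational coordinates, and positive integers $R,W$. It returns a weighted sample $Q$. It is *efficient with accuracy $\varepsilon$* if, for each fixed $\delta>0$, it can be run so that:

- its time is polynomial in the input length, $R$ and $W$;
- $\Delta_W(Q,\mathcal S)\le\varepsilon$ with probability at least $1-\delta$, for every $D$ and every $n$ above some polynomial in $d,R,W$.

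It is *fully polynomial* if $\varepsilon$ is also an input and both bounds are polynomial in $1/\varepsilon$. Estimators may be randomized. We treat coins of rational bias as exact, since they can be simulated with exponentially small error.

A *cleaner* is an estimator whose output has nonnegative weights and lies in the ball $\|\mathbf x\|\le R$. It may relabel, delete, reweight or create points, and its weights need not sum to one. We seek the best accuracy of an efficient cleaner.

### 2.2 Main Motivation: Correcting the Loss or Correcting the Data

SloppySvm uses the weighted sample

$$\hat Q=\frac{K_\eta}{n}\sum_{i=1}^n\Big[(1-\eta^{-t_i})\,\delta_{(\mathbf x_i,t_i)}-\eta^{t_i}\,\delta_{(\mathbf x_i,-t_i)}\Big].\tag{2}$$

At any fixed confidence, $\Delta_W(\hat Q,\mathcal S)=O(K_\eta(1+RW)/\sqrt n)$; see [14, Proposition 2] and [10]. Thus (2) is a fully polynomial estimator.

Now let $\mathcal S'$ minimize $\Delta_W(\hat Q,\mathcal S')$ among the $2^n$ labellings of the instances. The true labelling is a candidate, so $\Delta_W(\mathcal S',\mathcal S)\le2\Delta_W(\hat Q,\mathcal S)$. Cleaning is therefore possible at the same sample size, up to a constant, if time is not counted.

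Earlier work avoids nonconvexity in two ways. One is to change the loss. Natarajan et al. [10] give a symmetry condition under which the corrected loss is convex. Patrini et al. [11] show that, when the odd part of the loss is linear, the labels matter only through $\sum_i y_i\mathbf x_i$. The hinge loss meets neither condition.

The other way is to use nonnegative weights, as do Elkan and Noto [5] and Liu and Tao [9]. The uniform bound of [9, Proposition 1] is the closest earlier result to our question. It assumes that $\mathbb P(t\mid\mathbf x)$ is given. Under our hardness assumption, no efficient way of choosing the weights preserves such a bound for all distributions.

Our lower bounds borrow two ideas. The first is to reduce noisy parities to halfspaces [7], and in particular Daniely's representation of a parity, on most inputs, by a polynomial of about square-root degree [3]. The second is to use signatures to force synthetic records to copy real ones. This is due to Dwork et al. [4] and Ullman and Vadhan [15], in differential privacy. Those results do not settle our problem: a cleaner has no privacy constraint, need not predict on new points, and sees a noisy label for every point it must correct.

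## 3 Proposed Approach

### 3.1 A One-Pass Relabelling Algorithm

For a prior with positive entries, Cauchy–Schwarz gives

$$\frac{\tau_c}{\pi_+\pi_-}=\frac{1-\eta^c}{\pi_{-c}}+\frac{\eta^{-c}}{\pi_c}\ge\big(\sqrt{1-\eta^c}+\sqrt{\eta^{-c}}\big)^2,$$

and the right side is the infimum over $\pi$. Hence

$$\theta_\eta=\max_{c=\pm1}\ \sup_\pi\ \frac{2\pi_+\pi_-\eta^{-c}}{\tau_c}.\tag{3}$$

For $g\in[-1,1]$, define a rule $\mathcal R_g$ as follows. Put $\pi_\pm=(1\pm g)/2$, and choose $c$ with $\tau_c\ge\pi_c$ and $\tau_c>0$. An observed label $-c$ is kept. An observed label $c$ is kept with probability $\pi_c/\tau_c$ and flipped otherwise. Set $\omega(g)=\eta^{-c}/\tau_c$. Since $\tau_c\ge\eta^{-c}$, we have $\omega(g)\in[0,1]$.

**Lemma 1.** *Let $y'$ be the result of applying $\mathcal R_g$ to a sloppy version of a fixed label $y$. Then*

$$\mathbb E[y'-y]=\omega(g)(g-y),\qquad \mathbb E\big[(1+gy)\mathbb I_{y'\ne y}\big]\le\theta_\eta .$$

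*Proof.* If $y=-c$, the error probability is $\eta^{-c}\pi_c/\tau_c$. If $y=c$, it is $1-(1-\eta^c)\pi_c/\tau_c=\eta^{-c}\pi_{-c}/\tau_c$. In both cases it equals $\omega(g)\pi_{-y}$. Multiplying by $-2y$ gives the first claim. Multiplying by $1+gy=2\pi_y$ and using (3) gives the second. □

The algorithm chooses $g$ by defensive forecasting, a method of Vovk, Takemura and Shafer [16]. Let $\hat y_i=K_\eta(t_i+\eta^+-\eta^-)$, so that $\mathbb E\hat y_i=y_i$ and $|\hat y_i|\le2K_\eta$. Start from $\mathbf M_0=0\in\mathbb R^{d+1}$, and do the following for $i=1,\dots,n$.

1. Consider the affine function $\psi_i(g)=\langle\mathbf M_{i-1},(\mathbf x_i/R,g)\rangle$ on $[-1,1]$. Let $g_i$ be a zero of $\psi_i$ if there is one. Otherwise take $g_i=-1$ if $\psi_i>0$, and $g_i=1$ if $\psi_i<0$.
2. Obtain $y_i'$ by applying $\mathcal R_{g_i}$ to $t_i$.
3. With $\Phi_i=(\mathbf x_i/R,g_i)$, set $\mathbf M_i=\mathbf M_{i-1}+\omega(g_i)(g_i-\hat y_i)\Phi_i$.

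The output is the unweighted sample $\mathcal S'=\{(\mathbf x_i,y_i')\}$. Its analysis uses a variant of Pinelis's inequality [12].

**Lemma 2.** *Let $\mathbf M_0=0,\mathbf M_1,\dots$ be adapted random vectors whose increments $\mathbf d_i$ satisfy $\|\mathbf d_i\|\le G$ and $\mathbb E[\langle\mathbf M_{i-1},\mathbf d_i\rangle\mid\mathcal F_{i-1}]\le0$. Then, for $L>0$, $\mathbb P(\|\mathbf M_n\|>G\sqrt{2nL})\le2e^{-L}$.*

*Proof.* Put $r=\|\mathbf M_{i-1}\|$ and $X=\langle\mathbf M_{i-1},\mathbf d_i\rangle\in[-rG,rG]$. Then $\|\mathbf M_i\|^2\le r^2+G^2+2X$. For $\lambda>0$, the function $X\mapsto\cosh(\lambda\sqrt{r^2+G^2+2X})$ is convex and increasing. Bounding it by its chord gives

$$\mathbb E[\cosh(\lambda\|\mathbf M_i\|)\mid\mathcal F_{i-1}]\le\tfrac12\cosh(\lambda(r+G))+\tfrac12\cosh(\lambda(r-G))=\cosh(\lambda r)\cosh(\lambda G).$$

So $\mathbb E\cosh(\lambda\|\mathbf M_n\|)\le e^{n\lambda^2G^2/2}$. Apply Markov's inequality with $\lambda=\sqrt{2L/n}/G$. □

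**Proposition 1.** *For every fixed sample $\mathcal S$ in the ball of radius $R$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_W(\mathcal S',\mathcal S)\le\theta_\eta+10K_\eta(1+RW)\sqrt{\frac{\ln(5/\delta)}{n}}\qquad\text{for all }W>0.$$

*Consequently, there is an efficient cleaner with any accuracy $\varepsilon>\theta_\eta$.*

*Proof.* Let $L=\ln(5/\delta)$ and $\mathbf U_i=\sum_{j\le i}(y_j'-y_j)\Phi_j$. Note that $g_i$ is determined before $t_i$ is read.

Step 1 ensures that $\psi_i(g_i)(g_i-y_i)\le0$. So Lemma 2 applies to $\mathbf M_i$, with $G=3\sqrt2K_\eta$. By Lemma 1, $\mathbf U_i-\mathbf M_i$ is a martingale, and Lemma 2 applies to it with $G=5\sqrt2K_\eta$. The variables $\xi_i=(1+g_iy_i)\mathbb I_{y_i'\ne y_i}$ lie in $[0,2]$ and have conditional means at most $\theta_\eta$, so the Azuma–Hoeffding inequality applies to their sum. Altogether, with probability at least $1-\delta$,

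$$\|\mathbf U_n\|\le16K_\eta\sqrt{nL},\qquad\sum_i\xi_i\le n\theta_\eta+\sqrt{2nL}.$$

Write $[z]$ for the projection of $z$ onto $[-1,1]$. We have the identities

$$\ell(y'z)-\ell(yz)=-\tfrac12(y'-y)(z+[z]),\qquad\mathbb I_{y_i'\ne y_i}=\xi_i+\tfrac12g_i(y_i'-y_i).\tag{4}$$

Therefore

$$\Delta_W(\mathcal S',\mathcal S)\le\frac{RW}{2n}\|\mathbf U_n\|+\frac1n\sum_i\mathbb I_{y_i'\ne y_i}\le\frac{1+RW}{2n}\|\mathbf U_n\|+\frac1n\sum_i\xi_i .$$

This gives the bound with $8+\sqrt2$ in place of $10$.

To keep bit lengths polynomial, round each coordinate of $\mathbf M_i$ toward zero, to a multiple of $1/(n(d+1))$, after every step. Rounding does not increase the norm, so the proof of Lemma 2 still applies. The rounding errors add at most $1$ to the bound on $\|\mathbf U_n\|$, which the constant $10$ absorbs. □

### 3.2 Efficient Weights Cannot Find the True Labels

For nonempty $J\subseteq\{1,\dots,m\}$ and $\mathbf a\in\{\pm1\}^m$, let

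$$\chi(\mathbf a)=\prod_{j\in J}a_j,\qquad s(\mathbf a)=\sum_{j\in J}a_j.$$

The parity $\chi=(-1)^{(|J|-s)/2}$ is a function of $s$. A *noisy parity example* of rate $\rho$ is a pair $(\mathbf a,b)$, where $\mathbf a$ is uniform and $b$ is $\chi(\mathbf a)$ flipped with probability $\rho$. The LPN problem is to distinguish a source of such examples, with $J$ uniformly random, from a source of uniform pairs. We use two assumptions.

- **(P)** For each fixed $\rho\in(0,\frac12)$, every algorithm running in time $m^{O(1)}$ has advantage $o(1)$.
- **(S)** The same holds for time $2^{O(\sqrt m\log m)}$.

The fastest algorithm we know of takes time $2^{O(m/\log m)}$ [2]; see [8] for recent work.

Fix a rational prior $\pi$ with positive entries and a rational $\zeta\in(0,\frac14)$. Put $\rho=\zeta^2$. Draw $J$ uniformly, and then draw independent tuples $(y_i,t_i,b_i,\mathbf a_i)$ as follows.

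- Draw $y_i$ from $\pi$, and let $t_i$ be its sloppy version.
- Let $b_i$ be $y_i$ flipped independently with probability $\zeta$.
- Draw $\mathbf a_i$ as in a noisy parity example of rate $\rho$ conditioned on the label $b_i$. A point $\mathbf a$ then has probability $2^{1-m}(1-\rho)$ if $\chi(\mathbf a)=b_i$, and $2^{1-m}\rho$ otherwise.

Given $y_i$, the label $t_i$ is independent of $\mathbf a_i$, as the noise model requires. Also $\mathbb P(y_i\ne\chi(\mathbf a_i))\le2\zeta$. Write $p(c\mid t)=\mathbb P(y_i=c\mid t_i=t)$.

**Lemma 3.** *Assume (P), respectively (S). Let an algorithm running in the corresponding time map $(\mathbf a_i,t_i)_{i\le n}$ to numbers $q_i$ with $\sum_i|q_i|\le\Lambda$, where $\Lambda$ is constant. Then, for $c=\pm1$,*

$$\Big|\mathbb E\sum_iq_i\big(\mathbb I_{\chi(\mathbf a_i)=c}-p(c\mid t_i)\big)\Big|\le2\Lambda\zeta+o(1).$$

*Proof.* Let $p'(c\mid t)=\mathbb P(b_i=c\mid t_i=t)$. Then $p'\in[\zeta,1-\zeta]$ and $|p'-p|\le\zeta$. Put

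$$Z=\sum_iq_i\big(\mathbb I_{b_i=c}-p'(c\mid t_i)\big)\in[-\Lambda,\Lambda].$$

Consider a distinguisher that draws the $(y_i,t_i,b_i)$ itself. For each $i$ it requests $m$ fresh examples, and takes $\mathbf a_i$ from the first one with label $b_i$. This fails with probability at most $n2^{-m}=o(1)$. It then computes $Z$ and accepts with probability $(1+Z/\Lambda)/2$.

With a uniform source, the $\mathbf a_i$ are independent of all the labels, so $Z$ has mean zero given the algorithm's input and coins. With a parity source, the tuples have the law described above. The assumption thus gives $\mathbb EZ=o(1)$ under that law.

Now condition on $J$, on all the $(\mathbf a_j,t_j)$ and on the algorithm's coins. The $q_i$ are then fixed. By Bayes' rule, $b_i\ne\chi(\mathbf a_i)$ has conditional probability at most

$$\frac{\rho(1-\zeta)}{(1-\rho)\zeta}\le\zeta .$$

Replacing $b_i$ by $\chi(\mathbf a_i)$ therefore changes $\mathbb EZ$ by at most $\Lambda\zeta$. So does replacing $p'$ by $p$. □

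### 3.3 No Efficient Cleaner Beats the Threshold

Lemma 3 concerns weights on the training points, but a cleaner may create points. We first show that uniform closeness forces its output to respect any Boolean structure of the data.

Index the coordinates by $0,\dots,d-1$. Let

$$V=\{\mathbf x\in\{\pm1\}^d:\ x_0=1,\ \langle\mathbf v_r,\mathbf x\rangle=0\text{ for all }r\},\tag{5}$$

where the $\mathbf v_r$ are at most $d$ integer vectors of norm at most $3$. Put $H(Q,\mathbf w)=\int(-y\langle\mathbf w,\mathbf x\rangle)_+\,dQ$.

**Lemma 4.** *There is a polynomial-time map from nonnegative weighted samples $Q$ in the ball of radius $\sqrt d$ to nonnegative weighted samples $\bar Q$ on $V\times\{\pm1\}$ with the following property. Suppose that $\mathcal S$ lies in $V\times\{\pm1\}$ and $\Delta_W(Q,\mathcal S)\le\varepsilon\le1$. Then, with $\kappa=200d^2/W$:*

*(i) $|H(\bar Q,\mathbf w)-H(\mathcal S,\mathbf w)|\le\kappa\|\mathbf w\|$ for all $\mathbf w$;*

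*(ii) $\bar Q(y\langle\mathbf w,\mathbf x\rangle\le-1)\le\varepsilon+\mathcal S(y\langle\mathbf w,\mathbf x\rangle<1)+\kappa\|\mathbf w\|$ whenever $1\le\|\mathbf w\|\le W$.*

*Proof.* Taking $\mathbf w=0$ shows that $Q$ has total mass at most $2$. Moreover,

$$\mathbb I_{\gamma\le0}\le\ell(\gamma)-(-\gamma)_+\le\mathbb I_{\gamma<1}.\tag{6}$$

So $H(Q,\mathbf w)$ and $H(\mathcal S,\mathbf w)$ differ by at most $3$ when $\|\mathbf w\|=W$. By homogeneity,

$$|H(Q,\mathbf w)-H(\mathcal S,\mathbf w)|\le3\|\mathbf w\|/W\qquad\text{for all }\mathbf w.\tag{7}$$

For $\mathbf u=y\mathbf x$, define the defect

$$\Psi(\mathbf u)=\sum_j\big||u_j|-|u_0|\big|+\sum_r|\langle\mathbf v_r,\mathbf u\rangle|.$$

It vanishes on $\mathcal S$. We have $\big||a|-|b|\big|=|a+b|+|a-b|-|a|-|b|$. Hence $\Psi$ is a sum of terms $\pm|\langle\mathbf w,\mathbf u\rangle|$ whose vectors have total norm at most $8d$. Applying (7) to $\mathbf w$ and $-\mathbf w$ for each term gives

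$$\int\Psi\,dQ\le48d/W.\tag{8}$$

For each atom of $Q$, put $\bar y=\operatorname{sign}(u_0)$ and $\bar x_j=\bar y\operatorname{sign}(u_j)$, with $\operatorname{sign}(0)=1$. If $\bar{\mathbf x}\in V$, replace the atom by $(\bar{\mathbf x},\bar y)$ and multiply its weight by $|u_0|$. Otherwise discard it. This defines $\bar Q$.

Every atom satisfies

$$\|\mathbf u-u_0\bar{\mathbf x}\|_1=\sum_j\big||u_j|-|u_0|\big|\le\Psi,\qquad|u_0|\le1+\Psi.\tag{9}$$

The second inequality holds because $d|u_0|\le\|\mathbf u\|_1+\Psi\le d+\Psi$.

For a discarded atom, $|\langle\mathbf v_r,\bar{\mathbf x}\rangle|\ge1$ for some $r$. Thus

$$|u_0|\le|\langle\mathbf v_r,\mathbf u\rangle|+3\|\mathbf u-u_0\bar{\mathbf x}\|_1\le3\Psi,$$

and so $\|\mathbf u\|_1\le4d\Psi$. Whether an atom is kept or discarded, its contribution to $H$ changes by at most $4d\|\mathbf w\|\Psi$ per unit of original weight. With (7) and (8), this proves (i).

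For (ii), take a kept atom with $\bar y\langle\mathbf w,\bar{\mathbf x}\rangle\le-1$. By (9), $\langle\mathbf w,\mathbf u\rangle\le-|u_0|+\|\mathbf w\|\Psi$. So either $\langle\mathbf w,\mathbf u\rangle\le0$ or $|u_0|\le\|\mathbf w\|\Psi$. In both cases,

$$|u_0|\le\mathbb I_{\langle\mathbf w,\mathbf u\rangle\le0}+(1+\|\mathbf w\|)\Psi.$$

Finally, (6) and (7) give

$$Q(\langle\mathbf w,\mathbf u\rangle\le0)\le\mu(Q,\mathbf w)-H(Q,\mathbf w)\le\varepsilon+\mathcal S(y\langle\mathbf w,\mathbf x\rangle<1)+3\|\mathbf w\|/W.$$

Summing over the atoms and using (8) proves (ii). □

We also recall the following result.

**Theorem 1 (Rompel [13]; see [6, Section 6.4]).** *If one-way functions exist, there is a stateless signature scheme whose algorithms are polynomial in the security parameter $\lambda$, with the following property. Any polynomial-time algorithm that has the verification key and a signing oracle produces a valid signature of an unqueried message with probability negligible in $\lambda$.*

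Assumption (P), and hence (S), implies that one-way functions exist. Indeed, it makes the noisy parity encoding weakly one-way, and weak one-way functions can be amplified [1; 6, Section 2.3].

**Proposition 2.** *Under (S), there is no efficient cleaner with accuracy $\varepsilon<\theta_\eta$.*

*Proof.* Suppose there is one. Note that $\varepsilon<\theta_\eta\le\frac12$. By (3), choose $c$ and a rational prior with positive entries such that

$$\varepsilon<2\pi_+\pi_-\eta^{-c}/\tau_c.\tag{10}$$

Use the tuples of Section 3.2 with a small fixed $\zeta$, and let $m$ be large. The constants in $O(\zeta)$ below are absolute.

*A hidden hyperplane.* Let $k=\lceil\sqrt{m/\zeta}\rceil$ and $B=(2m)^{k+1}$. Define

$$f(\mathbf a)=\pm\prod_r(s(\mathbf a)-r),$$

where $r$ ranges over the integers in $[-k,k]$ whose parity differs from that of $|J|$. There are at most $k+1$ factors, and each is an odd integer. So $1\le|f|\le B$.

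The sign of $f$ alternates along the possible values of $s$ in $[-k,k]$. We can thus choose the leading sign so that $h=\operatorname{sign}f$ equals $\chi$ whenever $|s|\le k$. The law of $\mathbf a_i$ is at most twice the uniform law, so Chebyshev's inequality gives

$$\mathbb P(|s(\mathbf a_i)|>k)\le2\zeta,\qquad\mathbb P(y_i\ne h(\mathbf a_i))\le4\zeta.\tag{11}$$

*The instances.* Generate signature keys with security parameter $B$. Take a circuit that reads $\mathbf a$ and a signature, verifies the signature, and computes all multilinear monomials in $\mathbf a$ of degree at most $k+1$. The circuit does not depend on $J$. Build it from negations and half adders, with true encoded as $+1$ and a constant wire $x_0=1$. These gates are described exactly by the equations

$$x_\alpha+x_{\rm not}=0,\qquad x_\alpha+x_\beta=2x_{\rm and}+x_{\rm xor}+x_0\quad(\alpha\ne\beta).$$

Acceptance is the equation $x_{\rm out}=x_0$. The accepting wire assignments therefore form a set $V$ as in (5). Pad the circuit so that the number of wires is a perfect square $d=B^{O(1)}$ depending only on $m$.

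Each $\mathbf x\in V$ contains a message $\mathbf a$, so $s,f,h,\chi$ are functions on $V$. Expanding $f$ in monomials gives $f=\langle\mathbf w^*,\mathbf x\rangle$ on $V$. By Parseval's identity, $1\le\|\mathbf w^*\|\le B$.

*The weights.* Given $(\mathbf a_i,t_i)_{i\le n}$, sign each $\mathbf a_i$ and let $\mathbf x_i\in V$ be the resulting wire assignment. For fixed $J$ and keys, $\{(\mathbf x_i,t_i)\}$ is a sloppy version of the i.i.d. sample $\mathcal S=\{(\mathbf x_i,y_i)\}$. Run the cleaner with

$$R=\sqrt d,\qquad W=\lceil400d^2B/\zeta\rceil,\qquad\delta=\zeta,$$

and with the polynomial sample size it requires. Round its output to $\bar Q$ by Lemma 4.

Let $q_i$ be the total $\bar Q$-weight of the atoms that have label $c$ and whose message first occurs in the input at index $i$. If $\sum_iq_i>2$, reset all $q_i$ to zero. The whole computation takes time $B^{O(1)}=2^{O(\sqrt m\log m)}$ and does not use $J$. So Lemma 3 applies with $\Lambda=2$.

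Let $\mathcal G$ be the event that the cleaner succeeds and every message in $\bar Q$ is one of the $\mathbf a_i$. Any other message would come with a forged signature. A forger can simulate the experiment in time $B^{O(1)}$ using its signing oracle. By Theorem 1, $\mathbb P(\mathcal G)\ge1-\zeta-o(1)$.

*What uniform closeness forces.* On $V\times\{\pm1\}$ we have $x_0=1$ and

$$\mathbb I_{y=\pm1}=(\pm yx_0)_+,\qquad h=\tfrac12\big(|f+x_0|-|f-x_0|\big),$$

$$\mathbb I_{|s|>k}=|x_0|+\max(|s|,k)-\max(|s|,k+1).$$

Here $\max(|s|,j)=\frac12(|s+jx_0|+|s-jx_0|)$ for $j\ge0$, and $|z|=(yz)_++(-yz)_+$. Each displayed function is therefore a combination, with bounded coefficients, of boundedly many functions $(-y\langle\mathbf w,\mathbf x\rangle)_+$ with $\|\mathbf w\|\le2B$. We have $2B\kappa\le\zeta$. So on $\mathcal G$, by Lemma 4(i), their integrals under $\bar Q$ and $\mathcal S$ differ by $O(\zeta)$.

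In particular, $|\bar Q(y=c)-\mathcal S(y=c)|\le\zeta$ on $\mathcal G$. No reset occurs there, and

$$\mathbb E\sum_iq_i\ge\pi_c-O(\zeta).\tag{12}$$

On $\mathcal G$, Lemma 4(ii) at $\mathbf w^*$ gives $\bar Q(y\ne h)\le\varepsilon+\mathcal S(y\ne h)+\zeta$. Now use the identity

$$\mathbb I_{y=c,\,h=-c}=\tfrac12\mathbb I_{y\ne h}+\tfrac c4(y-h),$$

together with $|\int(y-h)\,d\mathcal S|\le2\mathcal S(y\ne h)$ and the fact that $h=\chi$ when $|s|\le k$. We obtain, on $\mathcal G$,

$$\bar Q(y=c,\ \chi=-c)\le\frac\varepsilon2+\mathcal S(y\ne h)+\mathcal S(|s|>k)+O(\zeta).$$

Off $\mathcal G$ the $q_i$ sum to at most $2$. Taking expectations and using (11),

$$\mathbb E\sum_iq_i\mathbb I_{\chi(\mathbf a_i)=-c}\le\frac\varepsilon2+O(\zeta).\tag{13}$$

*What efficiency forces.* We have $p(-c\mid c)=\pi_{-c}\eta^{-c}/\tau_c\le\pi_{-c}$. Since $\pi_{-c}$ is an average of the two values $p(-c\mid t)$, the value at $t=c$ is the smaller one. The $q_i$ are nonnegative, so Lemma 3 and (12) give

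$$\mathbb E\sum_iq_i\mathbb I_{\chi(\mathbf a_i)=-c}\ge\frac{\pi_+\pi_-\eta^{-c}}{\tau_c}-O(\zeta).$$

For small $\zeta$, this contradicts (10) and (13). □

### 3.4 SloppySvm Uses the Least Possible Negative Mass

The negative mass of (2) is at most $\frac{K_\eta}{n}\sum_i\eta^{t_i}$. Under the prior $\pi$, this concentrates around

$$\nu_\eta(\pi)=K_\eta(\tau_+\eta^++\tau_-\eta^-).$$

Call an estimator *sample-supported* if its output is supported on the pairs $(\mathbf x_i,\pm1)$. Each weight may depend on the entire input.

**Proposition 3.** *Assume (P). Fix a rational prior $\pi$ with positive entries, and $0\le\nu<\nu_\eta(\pi)$. No fully polynomial sample-supported estimator has negative mass at most $\nu$. This holds even if it need only work for distributions with prior $\pi$, and the bound on the negative mass is only required with probability $1-\delta$.*

*Proof.* Suppose there is one. We may take $\nu$ rational. Use the tuples of Section 3.2, and run the estimator on $\mathbf x_i=(1,\mathbf a_i)$ with $R=m$, $W=8m$, $\varepsilon=m^{-2}$ and $\delta=\zeta$. Constants in $O(\zeta)$ may now depend on $\eta$ and $\pi$.

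For integers $\gamma$ and $j$,

$$\mathbb I_{\gamma\le0}=2\ell(\gamma)-\ell(2\gamma),\qquad\mathbb I_{y=c,\,s=j}=\mathbb I_{y(2s-2j)\le0}-\mathbb I_{y(2s-2j+c)\le0}.$$

For $|j|\le m$, all the hyperplanes involved have norm at most $W$. On success, $Q$ and $\mathcal S$ thus differ by at most $6\varepsilon$ on each event $\{y=c,s=j\}$. The parity is a function of $s$, which takes at most $m+1$ values. Hence, for all $c,c'$,

$$|Q(y=c,\chi=c')-\mathcal S(y=c,\chi=c')|\le6(m+1)\varepsilon=o(1).\tag{14}$$

Let $q_i^c$ be the weight of $(\mathbf x_i,c)$, assigning a repeated instance to its first index. Reset all weights to zero if the negative mass exceeds $\nu$ or the total signed mass exceeds $2$. No reset occurs on success, and $\sum_{i,c}|q_i^c|\le2+2\nu$ always. Put

$$A(c,t)=\mathbb E\sum_{i:\,t_i=t}q_i^c .$$

By (14), Lemma 3 and $\mathbb P(y_i\ne\chi(\mathbf a_i))\le2\zeta$, we have for large $m$

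$$\sum_tA(c,t)\,p(c'\mid t)=\pi_c\mathbb I_{c=c'}+O(\zeta).$$

The matrix $p(c'\mid t)$ has determinant $\pi_+\pi_-/(K_\eta\tau_+\tau_-)\ne0$. Solving the system gives

$$A(c,c)=K_\eta\tau_c(1-\eta^{-c})+O(\zeta),\qquad A(c,-c)=-K_\eta\tau_{-c}\eta^{-c}+O(\zeta).$$

Therefore $\nu\ge-A(+,-)-A(-,+)=\nu_\eta(\pi)-O(\zeta)$, which is false for small $\zeta$. □

The values found for $A$ are those of (2). On these distributions, then, a fully polynomial sample-supported estimator of bounded negative mass must reproduce the weights of SloppySvm, on average over each observed class.

One might hope to avoid negative weights by estimating only the hyperplanes that fit the data well. This also fails.

**Proposition 4.** *Assume (P) and $\eta^++\eta^->0$, and fix $\alpha\in(0,1)$. There is no fully polynomial sample-supported cleaner, even if accuracy is required only at those $\mathbf w$ with $\|\mathbf w\|\le W$ and $\mu(\mathcal S,\mathbf w)\le\alpha$.*

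*Proof.* We turn such a cleaner into one that is accurate on the whole ball, contradicting Proposition 3 with $\nu=0$. We may take $\alpha$ rational and the target accuracy $\varepsilon\le1$.

Let $\mathbf e$ be a new unit coordinate vector and $\beta=\alpha/(2+RW)$. Simulate $N=\lfloor(n-n^{2/3})/\beta\rfloor$ sloppy examples from $\beta D+(1-\beta)\delta_{(\mathbf e,+1)}$, using the $n$ input examples in order for the draws from $D$. Let $\mathcal T$ be the underlying noise-free sample. By Chebyshev's inequality, with probability at least $1-n^{-1/3}$ the number of inputs used lies in $[n-2n^{2/3}-1,\,n]$. In that case, for all $\mathbf w\in\mathbb R^d$ with $\|\mathbf w\|\le W$,

$$\beta^{-1}\mu(\mathcal T,\mathbf w+\mathbf e)=\mu(\mathcal S,\mathbf w)+O\big((1+RW)n^{-1/3}\big).$$

For polynomially large $n$ the last term is at most $\varepsilon/2$ in absolute value. Then $\mu(\mathcal T,\mathbf w+\mathbf e)\le\alpha$ for all these $\mathbf w$, and $\mu(\mathcal T,2\mathbf e)=\mu(\mathcal T,\mathbf e)\le\alpha$.

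Run the cleaner with radius $W+1$ and accuracy $\varepsilon'=\beta\varepsilon/10$. On success, the weight of $(\mathbf e,-1)$ in its output is $\mu(Q,2\mathbf e)-\mu(Q,\mathbf e)\le2\varepsilon'$. Deleting both atoms at $\mathbf e$ therefore changes $\mu(Q,\mathbf w+\mathbf e)$ by at most $4\varepsilon'$. Dividing the remaining weights by $\beta$ gives uniform error at most $5\varepsilon'/\beta+\varepsilon/2=\varepsilon$. □

## 4 Numerical Values

Table 1 evaluates the formulas at the noise levels of the experiments in [14]. Exchanging $\eta^+$ and $\eta^-$ only exchanges the classes. For scale, the zero hyperplane has hinge risk $1$. The values are worst-case limits and do not describe any particular dataset.

| $[\eta^+,\eta^-]$ | Threshold $\theta_\eta$ | Prior $\pi_+$ attaining (3) | Negative mass $\nu_\eta(\frac12,\frac12)$ |
|---|---|---|---|
| $[0,\,0.2]$ | 0.191 | 0.309 | 0.1 |
| $[0,\,0.4]$ | 0.300 | 0.387 | 0.2 |
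| $[0.2,\,0.4]$ | 0.343 | 0.414 | 0.7 |

Table 1: The constants of Propositions 1–3.

## 5 Conclusion

Under (S), the infimum of the accuracies of efficient cleaners is exactly $\theta_\eta$. With negative weights, or with unlimited time, it is zero. Under (P), no fully polynomial sample-supported estimator can reduce the negative mass of SloppySvm.

The threshold comes from the term $[z]$ in (4), which is the nonlinear piece of the odd part of the hinge loss. That term is absent for the logistic loss, and there the same relabelling has vanishing uniform error.

Our lower bounds concern estimating the functional by a weighted sample. They do not prevent one from finding a single good hyperplane, which stochastic gradient methods do efficiently [10]. Nor do they rule out convex estimates of other forms. The exact constant in Proposition 2 relies on hyperplanes of large norm and possibly large risk. For hyperplanes of small risk, Proposition 4 excludes fully polynomial sample-supported cleaners, but leaves open whether each fixed accuracy can be reached in polynomial time.

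## References

1. A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.
2. A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50(4), 2003.
3. A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.
4. C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. In *STOC*, 2009.
5. C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. In *KDD*, 2008.
6. O. Goldreich. *Foundations of Cryptography*, volumes I and II. Cambridge University Press, 2001 and 2004.
7. A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6), 2008.
8. P. K. Kothari, A. D. Lin, and P. Manohar. Strongly refuting semirandom linear systems in subexponential time. arXiv:2609.30052, 2026.
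9. T. Liu and D. Tao. Classification with noisy labels by importance reweighting. *IEEE Trans. Pattern Anal. Mach. Intell.*, 38(3), 2016.
10. N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.
11. G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.
12. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4), 1994.
13. J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *STOC*, 1990.
14. G. Stempfel and L. Ralaivola. Learning SVMs from sloppily labeled data. In *ICANN*, 2009.
15. J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.
16. V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.
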